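# Polynomial Activations Let Hidden Size Replace CP Rank in Second-order RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A CPRNN is a second-order recurrent network (2RNN) whose weight tensor is stored as a CP decomposition of rank $R$. Lizaire et al. (2024) showed that, with hidden size $n$ and input dimension $d\ge n$, its bilinear version keeps gaining expressivity until $R$ is of order $n^2$. They conjectured that, for analytic activations, hidden units beyond the $R$-th add nothing. We show that such units can replace almost all of the rank. For every polynomial activation of degree $k$, every 2RNN is computed exactly, on all sequences, by a wider CPRNN with the same activation and rank $O(n+d+nd/k)$. We also prove lower bounds that hold at every hidden size. For networks that feed back $m$ linear functions of their state, the rank required is $\Theta(m+d+md/k)$. For unrestricted 2RNNs with $n=d$, it falls from quadratic to linear if and only if $k=\Omega(n)$. The construction rests on an algebraic fact, proved by a matching argument: the $k$-fold products of $O(m+d+md/k)$ fixed rank-one bilinear forms span all forms of bidegree $(k,k)$.

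## 1. Introduction

Recurrent neural networks (RNNs) read a sequence one input at a time and summarize it in a hidden state. Second-order RNNs also multiply that state by the input (Giles et al., 1989). With hidden size $n$ and input dimension $d$, the products are weighted by a tensor with $n^2d$ entries. Factorizing this tensor gives the CPRNN, which multiplies state by input only $R$ times per step (Sutskever et al., 2011).

Lizaire et al. (2024) studied the cost of this restriction and reached two conclusions about the purely bilinear model. First, for $n\le d$ and invertible analytic activations, each additional unit of rank gives new functions until $R$ reaches at least $n^2d/(2n+d-2)$. Second, for the linear activation, increasing the hidden size beyond $R$ gives no new functions. They conjectured that the second conclusion holds for every real analytic activation. In that picture, quadratic rank is needed however wide the network is. We ask:

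- Can a wider CPRNN, with the same activation, compute a given 2RNN exactly at lower rank?
- How large can the saving be?
- Which property of the activation controls it?

For polynomial activations, the saving is governed by the degree $k$. A network has to reproduce the hidden state of its target, but it need not reproduce the pre-activation. The $k$-th power of a bilinear form can be a polynomial in a few products even when the form itself is not in their span.

| Target | Simulating CPRNN | Rank required |
|---|---|---|
| State dimension $m$, any hidden size | any hidden size | $\Theta(m+d+md/k)$ |
| Hidden size $n=d$, fixed $k$ | any hidden size | $\Theta_k(n^2)$ |
| Hidden size $n=d$, $k\ge n$ | any hidden size | $\Theta(n)$ |
| Hidden size $n=d$, any $k$ | any hidden size, affine gates | $\Theta(n+n^2/k)$ |
| Hidden size $n=d$, any $k$ | any hidden size | $\Omega(n+n^{3/2}/\sqrt k)$ and $O(n+n^2/k)$ |

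*Table 1. Overview of the results. State dimension and affine gates are defined in Definitions 2 and 4.*

**Summary of contributions.** We construct CPRNNs that trade hidden size for rank without error (Theorem 1), and we bound this trade for almost every target (Theorem 2). Together these results give Table 1. They also refute the saturation conjecture, even when there are fewer outputs than the rank (Corollary 5). The gap in the last row of the table remains open. Our networks are very wide, and we make no claim about tanh or ReLU.

**Related work.** The closest work is that of Lizaire et al. (2024). Lizaire et al. (2026) extend its rank hierarchy to deep linear models with $R<n$, again at fixed hidden size. Tensor methods for polynomial and gated feedforward networks appear in Kileel et al. (2019) and Arefin et al. (2026).

On the algebraic side, about $2(m+d)$ bilinear measurements determine a rank-one $m\times d$ matrix (Kech & Krahmer, 2017). By classical projection arguments, the $k$-fold products of $O(m+d)$ general bilinear forms span all forms of bidegree $(k,k)$ once $k$ is large enough. General regularity bounds (Bayer & Mumford, 1993) control this $k$ through the degree of the Segre variety, which is exponential when $m=d$. Our Lemma 1 needs only linear $k$ and also covers every smaller degree.

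Hsieh & Kothari (2022) show that $O(n^2/k)$ random quadratic equations generate all forms of degree $k$ as an *ideal*, that is, with arbitrary multipliers. See Boij et al. (2026) for recent work on generic ideals. A network can only multiply the given forms with one another, so we need a statement about the *subalgebra*. Boij & Conca (2018) study such subalgebras and show that the dimension count can fail to predict when they fill a given degree. Lemma 1 implies that, for quadrics, this count is right up to a constant factor in the number of generators.

Our proofs use three familiar tools: augmenting paths (Berge, 1957), the connectivity of digraphs in which any two large sets are joined (Ben-Eliezer et al., 2012), and counting by transcendence degree (Bürgisser et al., 1997).

## 2. Preliminaries

### 2.1 Notation

Throughout, $\sigma$ is a real polynomial of degree $k\ge1$, applied entrywise, and inputs range over $\mathbb R^d$. The entrywise product is $\odot$, and $\times_i$ contracts mode $i$ of a tensor with a vector. We write $\bar v=(1,v)$ and give the added coordinate the index $0$.

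A *form* is a homogeneous polynomial. Let $\mathcal S_k$ be the space of forms of degree $k$ in $x$. Let $\mathcal B_k$ be the space of polynomials in $(p,x)$ that are homogeneous of degree $k$ in each of $p$ and $x$. Asymptotic notation hides absolute constants unless it carries a subscript.

### 2.2 CP decomposition

If $A,B,C$ have $R$ columns, then $[\![A,B,C]\!]$ is the sum over $r$ of the outer products of their $r$-th columns. It acts by
$$[\![A,B,C]\!]\times_1h\times_2x=C(A^\top h\odot B^\top x).$$
Each entry in the parentheses is a *rank-one form*: a linear form in the state times a linear form in the input.

### 2.3 Models

**Definition 1 (2RNN).** A 2RNN of hidden size $n$ starts from $h^0\in\mathbb R^n$ and updates
$$h^t=\sigma(\mathcal A\times_1h^{t-1}\times_2x^t+Vh^{t-1}+Ux^t+b),\qquad \mathcal A\in\mathbb R^{n\times d\times n}.$$
It is a BIRNN if $U,V,b$ vanish.

**Definition 2 (State dimension).** Let $1\le m\le n$. A 2RNN has state dimension $m$ if its update can be written
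$$h^t_j=\sigma\big((\bar p^{\,t-1})^\top M_j\,\bar x^t\big),\qquad p^t=Ph^t,$$
with $P\in\mathbb R^{m\times n}$ and $M_1,\dots,M_n\in\mathbb R^{(m+1)\times(d+1)}$.

Every 2RNN has state dimension $n$. Smaller values correspond to a recurrent projection layer (Sak et al., 2014).

**Definition 3 (CPRNN).** A CPRNN of rank $R$ and hidden size $N$ starts from $g^0\in\mathbb R^N$ and updates
$$g^t=\sigma\big(C(A^\top g^{t-1}\odot B^\top x^t)+Vg^{t-1}+Ux^t+b\big),$$
with $A,C\in\mathbb R^{N\times R}$ and $B\in\mathbb R^{d\times R}$. It is a CPBIRNN if $U,V,b$ vanish. We call the entries of $A^\top g^t$ its *gates*.

## 3. Theoretical results

As in Lizaire et al. (2024), networks of different hidden sizes are compared through a linear readout. Both networks always have the same activation.

**Definition 4.** A CPRNN *computes* a 2RNN if some matrix $W$ satisfies $Wg^t=h^t$ for all $t\ge1$ and all input sequences. It does so *with affine gates* if, in addition, $A^\top g^t$ is a fixed affine function of $p^t$.

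A 2RNN of state dimension $m$ is itself a CPRNN of rank $md$ with affine gates, using one product for each pair of coordinates of $p$ and $x$. This is the baseline.

### 3.1 Expressive power of wide CPRNNs: replacing rank by hidden size

**Theorem 1.** *Let $\tau$ be an integer with $1\le\tau\le k/4$.*

- *Every 2RNN of state dimension $m$ is computed, with affine gates, by a CPRNN with*
$$R\le\frac{16}{\tau}(m+11\tau)(d+11\tau),\qquad N\le\binom{m+k}{k}\binom{d+k}{k}+1.$$
- *If $\sigma(a)=a^k$, every BIRNN of state dimension $m$ is computed by a CPBIRNN satisfying the same bounds.*

The theorem follows from a statement about polynomials.

**Lemma 1.** *For all $m,d,\tau\ge1$ there are at most $\frac{16}{\tau}(m+11\tau-1)(d+11\tau-1)$ rank-one forms on $\mathbb R^m\times\mathbb R^d$ whose $k$-fold products span $\mathcal B_k$ for every $k\ge4\tau$.*

**Sketch of proof.** Attach linear forms in $p$ to the left vertices of a sparse bipartite graph and linear forms in $x$ to its right vertices. Multiply them only along edges. A product of $k$ left forms and $k$ right forms is then available whenever the corresponding vertices have a perfect matching.

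Suppose a nonzero linear functional kills all available products, and start from a product that it does not kill. By linearity, any one factor can be moved to many other vertices while the value stays nonzero. We use these moves to create augmenting paths until the matching is perfect, which is a contradiction.

To obtain the network, we choose hidden units that form a basis of the polynomials of degree at most $k$ in each of $p$ and $x$. The next state of the target is a linear combination of these units.

**Explicit bounds.** Taking $\tau=\min\{\lfloor k/4\rfloor,m,d\}$, or the baseline when $k\le3$, gives
$$R=O(m+d+md/k).\tag{1}$$
For $m=n=d$ large, the bound in Theorem 1 is below $n^2/3$ as soon as $k\ge196$, so it lies inside the range where the fixed-width hierarchy is strict. We have not optimized the constants. Since spanning amounts to the nonvanishing of a minor, almost every choice of the same number of rank-one forms also satisfies Lemma 1.

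### 3.2 Expressive power of wide CPRNNs: limits of the trade

Below, "almost every" refers to Lebesgue measure on the parameters $(h^0,P,M_1,\dots,M_n)$.

**Theorem 2.** *Let $m,d\le n$. For almost every 2RNN of hidden size $n$ and state dimension $m$, the rank $R$ of any CPRNN that computes it, at any hidden size, satisfies:*

- $R\ge\max\{m,d\}$;
- $R\ge\dfrac{d}{12k}\min\{m,\lfloor\sqrt{nk}\rfloor\}$;
- $R\ge\dfrac{md}{12k}$ *if the gates are affine;*
- $R\ge\dfrac{md}{(k!)^{1/k}}-d-k$ *if* $n\ge\binom{m+k}{k}\binom{d+k-1}{k}$.

**Sketch of proof.** Counting the parameters of the CPRNN says nothing, because its hidden size is unbounded. We instead keep the terms of degree $k$ in the last input and differentiate with respect to $s$ coordinates of the state. For each target unit this gives an identity
$$(\ell^\top x)^{k-1}Qx=\sum_{r=1}^R f_r(x)\,(\beta_r^\top x)\,\gamma_r,\qquad f_r\in\mathcal S_{k-1}.$$
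Here $\ell\in\mathbb R^d$ and $Q\in\mathbb R^{s\times d}$ come from the target, $\beta_r$ is a column of $B$, and $\gamma_r$ is the gradient of a gate. For generic $\ell$, an averaging argument shows that the possible matrices $Q$ form a space of dimension at most $kR$. The vectors $\beta_r,\gamma_r$ are shared by all $n$ units and have few coordinates, so they cannot be adapted to every unit. This forces $kR=\Omega(sd)$ for a suitable $s$.

### 3.3 Comparison with the known thresholds

Let $\rho_\sigma(m,d)$ be the least rank at which CPRNNs compute every 2RNN of state dimension $m$ and input dimension $d$. Hidden size is unrestricted on both sides.

**Corollary 3.** *For every polynomial activation of degree $k$:*

- $\rho_\sigma(m,d)=\Theta(m+d+md/k)$. *The lower bound holds for almost every target of hidden size $n\ge\max\{m,d,m^2/k\}$.*
- *If $k\to\infty$ and $k=o(\min\{m,d\})$, then*
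$$(e-o(1))\,\frac{md}{k}\le\rho_\sigma(m,d)\le(64+o(1))\,\frac{md}{k}.$$

Now let $\rho^*_\sigma(n)$ be the least rank at which CPRNNs compute every 2RNN whose hidden size and input dimension both equal $n$.

**Corollary 4.** *For every polynomial activation of degree $k$:*

- *$\rho^*_\sigma(n)$ is $O(n+n^2/k)$ and $\Omega(n+n^{3/2}/\sqrt k)$. Hence it is $O(n)$ if and only if $k=\Omega(n)$.*
- *With affine gates, the rank required is $\Theta(n+n^2/k)$.*
- *For fixed $k$, $\rho^*_\sigma(n)=\Theta_k(n^2)$.*

We finally return to the saturation conjecture. When there are more outputs than the rank, it fails for a simple reason. For $\sigma(a)=a^k$ with $k\ge2$, a CPBIRNN of rank 2 with three units produces the independent functions $x_1^k$, $x_2^k$ and $(x_1+x_2)^k$, and two units cannot span them. Theorem 1 shows that it also fails for targets whose entire hidden state is smaller than the rank.

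**Corollary 5.** *There is an absolute integer $c>1$ with the following property. Let $n$ be large, $d=n$, and $\sigma(a)=a^k$ with $k\ge n$. Then every BIRNN of hidden size $n$ is computed by a CPBIRNN of rank $cn$, and for some such BIRNN this requires hidden size $\Omega(n^2)$.*

For odd $k$ this activation is analytic and invertible, so it satisfies the hypotheses of the rank hierarchy of Lizaire et al. (2024).

## 4. A worked example

A classical identity shows the effect already for $\sigma(a)=a^2$. Let $m=d=3$, $\theta=p^\top x$ and $X=px^\top-\frac\theta3I$. The entries of $X$ are linear combinations of eight rank-one forms: $p_ix_j$ for $i\ne j$, and $(p_i+p_3)(x_i-x_3)$ for $i=1,2$. The form $\theta$ is not in their span. However, $(px^\top)^2=\theta\,px^\top$ gives
$$\theta^2=\tfrac32\operatorname{tr}(X^2),\qquad \theta X=3X^2-\operatorname{tr}(X^2)\,I.$$
So the pairwise products of the eight forms span $\mathcal B_2$. By the construction in Appendix A.1, every BIRNN with $m=d=3$ is computed at rank 8. A generic such BIRNN with $n\ge9$ has nine independent slices, so its own tensor has CP rank 9.

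## 5. Conclusion

With a polynomial activation, the CP rank of a weight tensor can greatly overstate the rank needed to compute the network's function. Extra hidden units divide the required rank by a quantity of the order of the degree, until it reaches the state and input dimensions.

Three questions remain. For $m=n=d$ and intermediate degrees, can non-affine gates beat $n^2/k$? Is the constant in Corollary 3 equal to $e$? And how much hidden size does the trade need? At linear rank, our construction uses exponentially many units, while Corollary 5 requires only quadratically many.

## References

Arefin, M. R., Heidari, F., Rish, I., and Rabusseau, G. CP-MLPs: A tensor-rank theory of tied and untied MLP blocks. arXiv:2611.13647, 2026.

Bayer, D. and Mumford, D. What can be computed in algebraic geometry? In *Computational Algebraic Geometry and Commutative Algebra*, 1993.

Ben-Eliezer, I., Krivelevich, M., and Sudakov, B. Long cycles in subgraphs of (pseudo)random directed graphs. *Journal of Graph Theory*, 2012.

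Berge, C. Two theorems in graph theory. *PNAS*, 1957.

Boij, M. and Conca, A. On Fröberg–Macaulay conjectures for algebras. arXiv:1812.01100, 2018.

Boij, M., Dannetun, E., and Lundqvist, S. Independence of generic forms and the Fröberg conjecture. arXiv:2605.03872, 2026.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A. *Algebraic Complexity Theory*. Springer, 1997.

Giles, C. L., Sun, G.-Z., Chen, H.-H., Lee, Y.-C., and Chen, D. Higher order recurrent networks and grammatical inference. *NIPS*, 1989.

Hsieh, J.-T. and Kothari, P. K. Algorithmic thresholds for refuting random polynomial systems. *SODA*, 2022. arXiv:2110.08677.

Kech, M. and Krahmer, F. Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems. *SIAM Journal on Applied Algebra and Geometry*, 2017.

Kileel, J., Trager, M., and Bruna, J. On the expressive power of deep polynomial neural networks. *NeurIPS*, 2019.

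Lizaire, M., Rizvi-Martel, M., Hameed, M. G. A., and Rabusseau, G. A tensor decomposition perspective on second-order RNNs. *ICML*, 2024. arXiv:2406.05045.

Lizaire, M., Rizvi-Martel, M., Dupuis, É., and Rabusseau, G. On the role of depth in the expressivity of RNNs. *AISTATS*, 2026. arXiv:2604.02201.

Sak, H., Senior, A., and Beaufays, F. Long short-term memory recurrent neural network architectures for large scale acoustic modeling. *Interspeech*, 2014.

Sutskever, I., Martens, J., and Hinton, G. Generating text with recurrent neural networks. *ICML*, 2011.

## A. Proofs

We use the following fact repeatedly. For a vector $u$ of functions, the powers $(c^\top u)^k$, with $c$ ranging over all real vectors, span the same space as the $k$-fold products of entries of $u$.

### A.1 Proof of Theorem 1

**Choice of units (first bullet point).** Apply Lemma 1 in dimensions $m+1$ and $d+1$, and set the two added coordinates to 1. This gives functions
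$$u_r(p,x)=(\alpha_r^\top\bar p)(\beta_r^\top\bar x),\qquad r=1,\dots,R,$$
with $R$ bounded as in the theorem. Their $k$-fold products span the space $\mathcal F$ of polynomials of degree at most $k$ in $p$ and at most $k$ in $x$. Let $N_0=\dim\mathcal F=\binom{m+k}k\binom{d+k}k$.

Every function $\sigma(c^\top u)$ lies in $\mathcal F$. The coefficient of $\lambda^k$ in $\sigma(\lambda c^\top u)$ is a nonzero multiple of $(c^\top u)^k$. By interpolation in $\lambda$, it lies in the span of these functions, so they span $\mathcal F$. Choose $C_0\in\mathbb R^{N_0\times R}$ such that the entries of $\sigma(C_0u)$ form a basis. Since $\sigma(\bar p^\top M_j\bar x)\in\mathcal F$, there is a matrix $W_0$ with
$$\big(W_0\,\sigma(C_0u(p,x))\big)_j=\sigma(\bar p^\top M_j\bar x)\quad\text{for all }j,p,x.\tag{2}$$

**The recurrence (first bullet point).** Put $N=N_0+1$, and obtain $C$ by appending to $C_0$ a copy of its first row. Define
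$$Wg=W_0(g_1,\dots,g_{N_0})^\top+(g_N-g_1)h^0,$$
$$g^0=(0,\dots,0,1)^\top,\qquad g^t=\sigma\big(C\,u(PWg^{t-1},x^t)\big).$$
Each $u_r(PWg,x)$ is one rank-one form in $(g,x)$ plus an affine function of $(g,x)$. Hence this is a CPRNN of rank $R$, and its gates are linear in $PWg$.

We have $Wg^0=h^0$, and $g^t_N=g^t_1$ for $t\ge1$. By (2), $Wg^{t-1}=h^{t-1}$ implies $Wg^t=h^t$. So the CPRNN computes the target. Its gates are affine because $PWg^t=p^t$.

**Bilinear networks (second bullet point).** Apply Lemma 1 in dimensions $m$ and $d$, and replace $\mathcal F$ by $\mathcal B_k$. The target's updates and all functions $(c^\top u)^k$ lie in $\mathcal B_k$, so the same argument applies. Each $u_r$ is now bilinear, so no first-order or bias term appears. ∎

#### A.1.1 Proof of Lemma 1

Call a bipartite graph *$\tau$-joined* if there is an edge between any $\tau$ left vertices and any $\tau$ right vertices. By Lemma 4 below, there is such a graph $G$ with $16\tau$ vertices on each side and at most $1936\tau$ edges.

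**Lemma 2.** *Let $k=4\tau$. Let $\mathcal C$ be a nonempty set of tuples $(v_1,\dots,v_k,w_1,\dots,w_k)$, where the $v_i$ are left vertices of $G$ and the $w_i$ are right vertices. Suppose that, for every tuple in $\mathcal C$ and every position, more than $5\tau$ values of that position keep the tuple in $\mathcal C$. Then for some tuple in $\mathcal C$ and some permutation $\pi$, every pair $v_iw_{\pi(i)}$ is an edge.*

*Proof of Lemma 1.* Put $q=11\tau$. Attach to each left vertex $\lceil m/q\rceil$ vectors $(1,a,\dots,a^{m-1})$, never using the same real number $a$ twice. By the Vandermonde determinant, the vectors attached to any $q$ vertices span $\mathbb R^m$. In the same way, attach $\lceil d/q\rceil$ vectors of $\mathbb R^d$ to each right vertex.

Take all forms $(\alpha^\top p)(\beta^\top x)$ with $\alpha$ and $\beta$ attached to the two ends of an edge. Since $1936\tau=16q^2/\tau$, their number is at most
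$$\frac{16}{\tau}\cdot q\lceil m/q\rceil\cdot q\lceil d/q\rceil\le\frac{16}\tau(m+q-1)(d+q-1).$$
Let $\mathcal U$ be their span, and let $\mathcal U^k$ be the span of their $k$-fold products.

First take $k=4\tau$. Suppose that a nonzero linear functional $\Lambda$ on $\mathcal B_k$ vanishes on $\mathcal U^k$. Then
$$T(\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k)=\Lambda\Big(\prod_{i=1}^k(\alpha_i^\top p)\prod_{i=1}^k(\beta_i^\top x)\Big)$$
is a nonzero multilinear form. Let $\mathcal C$ be the set of vertex tuples for which some choice of attached vectors gives $T\ne0$. It is nonempty because the attached vectors span.

Take a tuple in $\mathcal C$ with such a choice, and fix all the vectors except one. What remains of $T$ is a nonzero linear form. It can vanish on all the vectors of a vertex for at most $q-1$ vertices. Thus more than $5\tau$ values of the free position keep the tuple in $\mathcal C$.

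Lemma 2 now gives attached vectors with $T\neq0$ whose vertices are perfectly matched by some $\pi$. The corresponding product is $\prod_i(\alpha_i^\top p)(\beta_{\pi(i)}^\top x)\in\mathcal U^k$, on which $\Lambda$ vanishes. This contradiction proves $\mathcal U^{k}=\mathcal B_k$.

Larger $k$ follow by induction. If $\mathcal U^k=\mathcal B_k$, then
$$\mathcal B_{k+1}=\mathcal B_1\,\mathcal U^k=\mathcal U\,(\mathcal B_1\,\mathcal U^{k-1})\subseteq\mathcal U\,\mathcal B_k=\mathcal U^{k+1}.\qquad∎$$

#### A.1.2 Proof of Lemma 2

By hypothesis, we can move any one entry outside any given set of at most $5\tau$ vertices while staying in $\mathcal C$. Doing this once for each position gives a tuple with distinct entries.

Among all tuples in $\mathcal C$ with distinct entries, and all matchings of $G$ between their entries, choose a matching $\mu$ with the largest number $j$ of edges. Suppose $j<k$. No edge joins two unmatched entries. Since $G$ is $\tau$-joined, $k-j<\tau$, so $j>3\tau$.

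Form a digraph whose nodes are the edges of $\mu$. Draw an arc $f\to f'$ when the left end of $f$ is adjacent to the right end of $f'$. Order the nodes so that strongly connected components are intervals and arcs between different components go forward. Since $G$ is $\tau$-joined, some arc goes from the last $\tau$ nodes to the first $\tau$ nodes. This arc goes backward, so its ends lie in one component $\mathcal K$. That component contains all $j-2\tau>\tau$ middle nodes.

Fewer than $\tau$ left vertices have no neighbor among the right ends of $\mathcal K$. Together with the current left entries, they form a set of fewer than $5\tau$ vertices. We can therefore move an unmatched left entry to an unused vertex $v$ adjacent to the right end of some $f\in\mathcal K$. In the same way, we then move an unmatched right entry to an unused vertex $w$ adjacent to the left end of some $f'\in\mathcal K$. The new tuple is in $\mathcal C$, has distinct entries, and still contains $\mu$.

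Take a simple directed path $f=f_1\to\dots\to f_l=f'$, possibly with $l=1$. Remove these $l$ edges from $\mu$. Match $v$ to the right end of $f_1$, the left end of $f_i$ to the right end of $f_{i+1}$ for $i<l$, and the left end of $f_l$ to $w$. The resulting matching has $j+1$ edges, a contradiction. ∎

### A.2 Proof of Theorem 2

For a subfield $K\subseteq\mathbb R$ and a finite family $\xi$ of real numbers, define
$$\operatorname{def}_K(\xi)=|\xi|-\operatorname{trdeg}\big(K(\xi)/K\big)\ \ge0.$$
Vectors and matrices are treated as families of their entries. Additivity of transcendence degree gives two rules.

- **(D1)** Adjoining $a$ numbers to $K$ increases $\operatorname{def}_K(\xi)$ by at most $a$.
- **(D2)** $\operatorname{def}_K(\xi,\xi')=\operatorname{def}_K(\xi)+\operatorname{def}_{K(\xi)}(\xi')\ge\operatorname{def}_K(\xi)+\operatorname{def}_K(\xi')$.

**Lemma 3.** *Let $\beta_r\in K^d$ and $\gamma_r\in K^s$ for $r\le R$. Suppose that $\ell\in\mathbb R^d$ and $Q\in\mathbb R^{s\times d}$ satisfy*
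$$(\ell^\top x)^{k-1}Qx=\sum_{r=1}^Rf_r(x)(\beta_r^\top x)\gamma_r\tag{3}$$
*for some real forms $f_r\in\mathcal S_{k-1}$. If*
$$\Delta(\ell,Q):=\frac2d\operatorname{def}_K(\ell)+\frac4{sd}\operatorname{def}_K(\ell,Q)\le1,$$
*then $R\ge sd/(4k)$.*

**Generic targets (all bullet points).** For almost every target, the entries of $M_1,\dots,M_n$ are algebraically independent over $\mathbb Q$.

For almost every target, the map $(x^1,\dots,x^m)\mapsto p^m$ also has a Jacobian of rank $m$ somewhere. Its minors are polynomial in the parameters and the inputs, so one example suffices. Let $P$ select the first $m$ units. Give unit 1 the pre-activation $x_1$, and give unit $j$ the pre-activation $p_{j-1}$ for $2\le j\le m$. Then $p_j^m$ is the $j$-fold iterate of $\sigma$ applied to the first coordinate of $x^{m+1-j}$. Since $\sigma$ is nonconstant, the Jacobian has rank $m$ at generic inputs.

Fix a target with both properties and a CPRNN that computes it. By the inverse function theorem, on some open ball $\Omega\subset\mathbb R^m$ we can choose, smoothly in $p$, a prefix of length $m$ that leads to $p^m=p$. Let $z(p)=A^\top g^m$ be the gates after this prefix.

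**The basic identity (all bullet points).** Let $M_j'$ be $M_j$ without column 0, and put $\ell_j(p)=(M_j')^\top\bar p$. Compare the terms of degree $k$ in $x=x^{m+1}$ on the two sides of $h^{m+1}=Wg^{m+1}$, and cancel the leading coefficient of $\sigma$. In terms of the CPRNN's weights, this gives
$$(\ell_j(p)^\top x)^k=\sum_{i=1}^N W_{ji}\Big(C\big(z(p)\odot B^\top x\big)+Ux\Big)_i^{\,k}\qquad(p\in\Omega).\tag{4}$$

Fix $1\le s\le m$. Let $Q_j$ consist of rows $1,\dots,s$ of $M_j'$. Let $\beta_r$ be column $r$ of $B$, and let $\gamma_r(p)$ be the gradient of $z_r$ in the first $s$ coordinates of $p$. Differentiating (4) in these coordinates shows that (3) holds for $\ell_j(p)$ and $Q_j$. The vectors $\beta_r$ and $\gamma_r(p)$ do not depend on $j$.

Choose $m+1$ affinely independent rational points of $\Omega$, and call them the *base points*. Linearly independent rational combinations of algebraically independent numbers are algebraically independent. Hence each of the following families is algebraically independent over $\mathbb Q$:

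- **(a)** the entries of $\ell_j(p)$, over all $j$ and all base points $p$;
- **(b)** for any one base point $p$, the entries of $\ell_j(p)$ and $Q_j$, over all $j$.

**State and input dimensions (first bullet point).** Take $s=m$ and any base point. Since $\ell_j(p)\ne0$, (3) puts $Q_jx$ in the span of the $\gamma_r(p)$ for a dense set of $x$, and hence for all $x$. The columns of the generic matrices $Q_1,\dots,Q_n$ span $\mathbb R^m$, because $n\ge m$. So $R\ge m$.

If $B^\top x=0$, the right side of (4) does not depend on $p$, which forces $Q_jx=0$ for all $j$. The rows of the $Q_j$ span $\mathbb R^d$, because $n\ge d$. So $x=0$, and $R\ge d$.

**Arbitrary gates (second bullet point).** Take $s=\min\{m,\lfloor\sqrt{nk}\rfloor\}$. Let $K_0$ be the field generated by the $Rd$ entries of $B$. By (a), (D1) and (D2), some base point $p$ satisfies
$$\operatorname{def}_{K_0}\big(\ell_1(p),\dots,\ell_n(p)\big)\le Rd/m.$$
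Write $\ell_j=\ell_j(p)$, and let $K$ be $K_0$ with the $Rs$ entries of the $\gamma_r(p)$ adjoined. By the two rules, and by (b) for the second sum,
$$\sum_j\operatorname{def}_K(\ell_j)\le R\Big(\frac dm+s\Big),\qquad\sum_j\operatorname{def}_K(\ell_j,Q_j)\le R(d+s).$$
Therefore some $j$ has
$$\Delta(\ell_j,Q_j)\le\frac Rn\Big(\frac2m+\frac{2s}d+\frac4s+\frac4d\Big)\le\frac{6R}n\Big(\frac1s+\frac sd\Big).$$
If the right side is at most 1, Lemma 3 gives $R\ge sd/(4k)$. Otherwise $R>\frac1{12}\min\{ns,\,nd/s\}$. This is at least $sd/(12k)$, because $n\ge d$ and $s^2\le nk$.

**Affine gates (third bullet point).** Take $s=m$. Now $\gamma_r$ does not depend on $p$. Let $K$ be the field generated by the $R(m+d)$ entries of all $\beta_r$ and $\gamma_r$. By (a), some base point satisfies $\sum_j\operatorname{def}_K(\ell_j)\le R(m+d)/m$. By (b), it also satisfies $\sum_j\operatorname{def}_K(\ell_j,Q_j)\le R(m+d)$. Hence some $j$ has
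$$\Delta(\ell_j,Q_j)\le\frac{6R(m+d)}{nmd}\le\frac{12R}{md}.$$
Either $R>md/12$, or Lemma 3 gives $R\ge md/(4k)$.

**Wide targets (fourth bullet point).** The functions $(\bar p^\top M'x)^k$, over all $M'\in\mathbb R^{(m+1)\times d}$, span a space of dimension $\binom{m+k}k\binom{d+k-1}k$. When $n$ is at least this number, the $n$ algebraically independent matrices $M_j'$ already give a spanning set, since spanning is the nonvanishing of a minor with integer coefficients. By (4), on $\Omega\times\mathbb R^d$ these functions are all combinations of $k$-fold products of $R+d$ fixed functions. Hence
$$\frac{(R+d+k)^k}{k!}\ge\binom{R+d+k-1}{k}\ge\binom{m+k}k\binom{d+k-1}k\ge\frac{(md)^k}{(k!)^2}.$$
Taking $k$-th roots finishes the proof. ∎

#### A.2.1 Proof of Lemma 3

The hypothesis gives $\operatorname{def}_K(\ell)\le d/2$ and $\operatorname{def}_K(\ell,Q)\le sd/4$. Choose $d'\ge d/2$ coordinates of $\ell$ that are algebraically independent over $K$. Set the other coordinates of $x$ to zero, and write $\ell',Q',\beta_r'$ for the restrictions. From now on, $\mathcal S_k$ refers to forms in these $d'$ variables.

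Let $E\subseteq\mathbb R^s\otimes\mathcal S_k$ be the span of all $f(x)(\beta_r'^\top x)\gamma_r$ with $f\in\mathcal S_{k-1}$. Then $\dim E\le R\dim\mathcal S_{k-1}$, and $E$ is cut out by linear equations over $K$. Consequently
$$Y(\lambda)=\{D\in\mathbb R^{s\times d'}:(\lambda^\top x)^{k-1}Dx\in E\}$$
is the kernel of a matrix with entries in $K[\lambda]$. By (3), $Q'\in Y(\ell')$.

We first show that, after complexifying, $\dim Y(\lambda)\le kR$ for some $\lambda$. Give $\mathcal S_k$ a Hermitian inner product invariant under the unitary group of $\mathbb C^{d'}$, which acts irreducibly on it. For a unit vector $\lambda$, let $\Pi_\lambda$ be the orthogonal projection onto the $d'$-dimensional space $(\lambda^\top x)^{k-1}\mathcal S_1$. The average of $\Pi_\lambda$ over the unit sphere commutes with the group. By Schur's lemma, it equals $(d'/\dim\mathcal S_k)\,I$.

The map $D\mapsto(\lambda^\top x)^{k-1}Dx$ identifies $Y(\lambda)$ with the intersection of $E$ and the image of $I\otimes\Pi_\lambda$. If $\Pi_E$ is the orthogonal projection onto $E$, it follows that
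$$\dim Y(\lambda)\le\operatorname{tr}\big(\Pi_E\,(I\otimes\Pi_\lambda)\big).$$
The average of the right side is
$$\frac{d'\dim E}{\dim\mathcal S_k}\le\frac{d'Rk}{d'+k-1}\le kR.$$
So some $\lambda$ has $\dim Y(\lambda)\le kR$.

A minor witnessing this bound is a nonzero polynomial over $K$, so it does not vanish at $\ell'$. Thus $Y(\ell')$ has dimension at most $kR$, and it has a basis with entries in $K(\ell')$. The entries of $Q'$ therefore have transcendence degree at most $kR$ over $K(\ell')$. By (D2), this transcendence degree is also at least
$$sd'-\operatorname{def}_K(\ell,Q)\ge sd/4.\qquad∎$$

### A.3 Proof of Corollary 3

The first bullet point follows from (1) and the first two bullet points of Theorem 2, since $n\ge m^2/k$ implies $\lfloor\sqrt{nk}\rfloor\ge m$.

For the second, the upper bound is Theorem 1 with $\tau=\lfloor k/4\rfloor$. The lower bound is the fourth bullet point of Theorem 2, together with $(k!)^{1/k}\sim k/e$ and $d+k=o(md/k)$. ∎

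### A.4 Proof of Corollary 4

**Growing degree (first two bullet points).** Apply (1) and Theorem 2 with $m=n=d$. For $k\le n$, the second bullet point of Theorem 2 gives $R\ge n^{3/2}/(24\sqrt k)$. For $k>n$, the bound $R\ge n$ suffices. The statement on affine gates follows from the first and third bullet points of Theorem 2.

**Fixed degree (third bullet point).** The upper bound is the baseline. For the lower bound, let $n$ be large and let $\kappa$ be the largest integer with $L=\binom{\kappa+k}k\le n$. Then $\kappa\le n$ and $\kappa=\Theta_k(n^{1/k})$. Restrict the first input to $x^1=(y,0)$ with $y\in\mathbb R^\kappa$. Let $\nu(y)\in\mathbb R^L$ list the monomials of degree at most $k$.

As in A.1, the compositions of $\sigma$ with affine functions of $y$ span all polynomials of degree at most $k$. So we can take a target with $h^0=0$ and choose $U,b$ such that $h^1=H\nu(y)$, where $H$ has rank $L$. At time 2, the part of the $j$-th pre-activation that is linear in $x=x^2$ has the form $\nu(y)^\top Q_jx$. Since $H$ has rank $L$, the choice of $\mathcal A$ makes $Q_1,\dots,Q_n\in\mathbb R^{L\times n}$ arbitrary. Give them algebraically independent entries.

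In any CPRNN that computes this target, the gates at time 1 are $Z\nu(y)$ for some $Z\in\mathbb R^{R\times L}$. Let $K$ be the field generated by the at most $2Rn$ entries of $Z$ and $B$. By (D1) and (D2), some $j$ has $\operatorname{def}_K(Q_j)\le2R$. Thus all but at most $2R$ entries of $Q_j$ form an algebraically independent family over $K$. Call the remaining entries *exceptional*.

Let $\mathcal F$ be the space of polynomials of degree at most $k^2$ in $y$ that are homogeneous of degree $k$ in $x$. Let $\mathcal E\subseteq\mathcal F$ be spanned by the $k$-fold products of the entries of $Z\nu(y)\odot B^\top x$ and of $x$. As in (4), $(\nu^\top Q_jx)^k\in\mathcal E$.

Each linear functional $\Lambda$ over $K$ on $\mathcal F$ that vanishes on $\mathcal E$ gives a form $Q\mapsto\Lambda((\nu^\top Qx)^k)$. This form has degree $k$, has coefficients in $K$, and vanishes at $Q_j$. The correspondence is injective, because the powers $(\nu^\top Qx)^k$ span $\mathcal F$. Every nonzero form obtained in this way contains a monomial involving an exceptional entry. There are at most $2R(Ln)^{k-1}$ such monomials, so
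$$\dim\mathcal F\le\dim\mathcal E+2R(Ln)^{k-1}\le(R+n)^k+2Rn^{2k-2}.$$
Since $\dim\mathcal F=\binom{\kappa+k^2}{k^2}\binom{n+k-1}k=\Omega_k(n^{2k})$, we get $R=\Omega_k(n^2)$. ∎

### A.5 Proof of Corollary 5

The first claim is the second bullet point of Theorem 1 with $\tau=\lfloor n/4\rfloor$, after padding the rank to $R=cn$.

For the second, fix $h^0=(1,0,\dots,0)^\top$ and let $\mathcal A$ range over the tensors with $\mathcal A\times_1h^0$ invertible. The image of $x^1\mapsto h^1$ then has nonempty interior. So the pair of polynomial maps $(h^1,h^2)$ determines each output slice of $\mathcal A$ up to sign. These pairs therefore form a semialgebraic set of dimension $n^3$.

The pairs produced by CPBIRNNs of rank $R$ and hidden size at most $N$, with a readout, form a semialgebraic set of dimension at most their parameter count $N(2R+n+1)+nR$. Containing the first set requires $N=\Omega(n^2)$. ∎

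### A.6 Additional lemmas

**Lemma 4.** *For every $\tau\ge1$ there is a $\tau$-joined bipartite graph with $16\tau$ vertices on each side and at most $1936\tau$ edges.*

*Proof.* Draw $1936\tau$ edges independently and uniformly, and discard repetitions. A fixed pair of sets of size $\tau$ receives no edge with probability
$$(1-1/256)^{1936\tau}\le e^{-7.5625\tau}.$$
The number of such pairs is $\binom{16\tau}{\tau}^2\le(16e)^{2\tau}<e^{7.55\tau}$. By the union bound, some outcome joins every pair. ∎
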